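# A Short Proof of Convergence for Robust Monte-Carlo Planning

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust-Power-UCT is a Monte Carlo Tree Search (MCTS) algorithm for planning with an inexact simulator. Dam, Panaganti, Driss and Wierman introduced it together with the theorem that its root estimate converges at rate $\mathcal O(n^{-1/2})$. Their proof imports a concentration theorem for non-stationary bandits and treats each ambiguity set by duality and covering. We give a short, self-contained proof. It tracks the running maximum of visit count times error, which obeys one pathwise inequality for each of the two backups. A single convexity argument handles all the transition ambiguity sets. The rate holds in every moment, for every finite power $p\ge1$ and every exploration constant, with ties between actions allowed. We also recover their node-by-node concentration theorem for exactly those parameters for which it is true.

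## 1. Introduction

MCTS plans by simulating trajectories and backing up value estimates along a search tree. When the simulator differs from the real system, it is natural to plan against the worst model in a ball around it. Dam et al. (2025) do this in Robust-Power-UCT, which combines a worst-case Bellman backup, a power-mean value backup and a polynomial exploration bonus. Their main result, Theorem 3, gives the rate $\mathcal O(n^{-1/2})$ at the root after $n$ simulations.

The analysis has two difficulties. First, a parent reads each child's estimate after a random number of visits, and that number depends on the estimates. Second, the worst-case backup is nonlinear in the empirical model. The original proof addresses these with the bandit theorem of Dam et al. (2024) and seventeen lemmas, including three dual formulas and two covering constructions. We ask:

> *Can one elementary bound pass through both backups, for all the ambiguity sets?*

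It can. If $e_m$ is the error of an estimate after $m$ visits, we bound the moments of
$$M_n(e)=\max_{1\le m\le n} m\,|e_m|.$$
Every count $T\le n$, however it is chosen, satisfies $T|e_T|\le M_n(e)$. This removes the first difficulty. For the second, the worst-case expectation is a bounded convex function of the center of the ball, so its slopes at the nominal model are bounded.

**Contributions.**

- **A short bandit argument.** We prove the required bandit theorem directly, from one comparison of indices. It assumes no independence, no unique best arm and no lower bound on the exploration constant.
- **One argument for the ambiguity sets.** A convexity lemma covers transitions and binned rewards under total variation, chi-squared, Kullback–Leibler and Wasserstein ambiguity. A coupling argument covers unbinned rewards. No covering numbers appear.
- **The main theorem at full strength.** We prove Theorem 3 of Dam et al. (2025), and extend it to every $L^q$. Their intermediate Theorem 2 needs a monotonicity condition that is missing from their parameter table. We prove it under that condition and give a counterexample whenever the condition fails. The main theorem is unaffected.

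## 2. Related Works

**Robust RL.** Robust Markov decision processes go back to Iyengar (2005) and Nilim and El Ghaoui (2005). Dam et al. (2025) bound their empirical robust backups by the duality and covering method of Xu et al. (2023). We use instead the classical fact that bounded convex functions are locally Lipschitz (Rockafellar, 1970, §10). Measuring model error by ratios of probabilities is familiar from the Kullback–Leibler analysis of Shi and Chi (2024). The extremal densities that we use for unbinned rewards are also known (Iyengar, 2005; Duchi and Namkoong, 2021).

**MCTS for non-robust RL.** Kocsis and Szepesvári (2006) analyzed tree search as a hierarchy of non-stationary bandits. Shah et al. (2022) introduced the polynomial bonus and an induction on polynomial tails of the cumulative error at a fixed count. Dam et al. (2024) extended this to power means and stochastic transitions. We keep their induction on depth and change its hypothesis. Our comparison of indices is the usual UCB argument (Auer et al., 2002), applied path by path as in Cowan and Katehakis (2020).

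The closest recent analysis is that of Tran et al. (2026), for a non-robust graph search. They already obtain the rate $n^{-1/2}$ for every finite power and every exploration constant, and they prove a maximal tail bound for their action values. Those action values are running averages, so their theorem does not cover the robust backup. Their induction also carries a different tail exponent at each depth, with $\beta_{h+1}=4(\beta_h+1)$. For the same bonus, our hypothesis is identical at every depth. This comparison concerns their stated results and framework, not the details of their appendix. Kong and Indelman (2026) also control cumulative errors at all visit counts, on a high-probability event for a fixed budget.

**Search-based robust planning.** Shazman et al. (2025) analyze robust sparse sampling, and Massas and Indelman (2026) give a robust tree search with deterministic certificates. Both concern different algorithms. We know of no other proof for Robust-Power-UCT than the original one.

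## 3. Preliminaries

Rewards lie in $I=[0,R_{\max}]$, the discount is $\gamma\in(0,1)$, and $L=R_{\max}/(1-\gamma)$. A state–action pair $(s,a)$ has a nominal reward law $\nu^o_{s,a}$ and a nominal transition law $P^o_{s,a}$. We write $\|X\|_q=(\mathbb E|X|^q)^{1/q}$. The letters $c$ and $c_q$ denote positive deterministic constants. They may depend on the instance and the parameters, never on $n$, and may change from line to line.

**Ambiguity Sets.** The discrepancy $D(\mu,\nu)$ is one of the following:

- the total variation distance $\sup_A|\mu(A)-\nu(A)|$;
- a Wasserstein distance of order $r\in[1,\infty)$;
- the chi-squared or Kullback–Leibler (KL) divergence $\int f(d\mu/d\nu)\,d\nu$, with $f(x)=(x-1)^2$ or $f(x)=x\log x$, taken to be infinite unless $\mu\ll\nu$.

The ground metric on states is arbitrary. On rewards it is $|x-y|$, and Remark 2 treats other choices. For radii $\rho_{\rm T},\rho_{\rm R}\ge0$, put
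$$\sigma_P(V)=\inf_{D(P',P)\le\rho_{\rm T}}\int V\,dP',\qquad \mathsf R(\nu)=\inf_{D(\mu,\nu)\le\rho_{\rm R}}\int_I x\,d\mu(x).$$

In every case,
$$\{(\mu,\nu):D(\mu,\nu)\le\rho\}\ \text{ is convex and contains the diagonal.}\tag{1}$$
For total variation and the two divergences, this is joint convexity. For Wasserstein distances, it follows by mixing couplings.

## 4. Main Problem Formulation

**Search Tree.** Fix a root $s_0$ and a depth $H$. A node is a path from the root, and we denote it by its last state. As in the proof of Dam et al. (2025), action sets are finite and each $P^o_{s,a}$ has finite support. The points of this support are the *children* of $(s,a)$. Terminal nodes and nodes of depth $H$ are *leaves*. A leaf is evaluated by i.i.d. rollouts with values in $[0,L]$.

**Robust Values.** At a leaf, $\widetilde V(s)$ is the mean rollout value. At other nodes,
$$\widetilde Q(s,a)=\mathsf R(\nu^o_{s,a})+\gamma\,\sigma_{P^o_{s,a}}(\widetilde V),\qquad \widetilde V(s)=\max_a\widetilde Q(s,a).$$
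The goal is to estimate $\widetilde V(s_0)$.

The original proof takes every successor available to the adversary to have positive nominal probability. We also allow successors of probability zero. The search never visits them, so they carry fixed values in $[0,L]$, the same in the target and in the estimate.

## 5. Algorithm Description

We recall Robust-Power-UCT. A simulation descends from the root, selecting actions and sampling from the nominal model. It then updates the estimates along its path, from the bottom up. Each estimate is indexed by its own number of updates.

**Value Backup.** At a leaf, $\widehat V_n(s)$ is the average of $n$ rollouts. After $n$ visits to $(s,a)$, let $\widehat\nu_n$ and $\widehat P_n$ be the empirical reward and transition laws, and let $U$ be the vector of current successor estimates. Then
$$\widehat Q_n(s,a)=\mathsf R(\widehat\nu_n)+\gamma\,\sigma_{\widehat P_n}(U).$$
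Let $T_a(n)$ count the choices of $a$ in the first $n$ updates of an internal node $s$. For a fixed $p\in[1,\infty)$,
$$\widehat V_n(s)=\Big(\sum_a\frac{T_a(n)}n\,\widehat Q_{T_a(n)}(s,a)^p\Big)^{1/p}.\tag{2}$$
Terms with $T_a(n)=0$ are omitted throughout.

The first arrival at a node may be spent on an initializing rollout. A node reached $N$ times has therefore been updated $N$ or $N-1$ times. Before its first update, its estimate may be any number in $[0,L]$. All values and estimates then lie in $[0,L]$.

The pseudocode of Dam et al. (2025) sorts rewards into finitely many bins, while their analysis uses the unbinned empirical law. We cover both versions. With bins, $\nu^o_{s,a}$ means the law of the binned reward, and the reward ball consists of laws on the bins.

**Action Selection.** A node first tries each action once. Thereafter, having been updated $t$ times, it chooses an action maximizing
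$$\widehat Q_{T_a(t)}(s,a)+B_a(t),\qquad B_a(t)=C\,\frac{t^u}{T_a(t)^v},\tag{3}$$
where $C>0$. At depth $h$ the exponents are $u=b_{h+1}/\beta_{h+1}$ and $v=\alpha_{h+1}/\beta_{h+1}$.

Table 1 of Dam et al. (2025) requires, for $0\le i\le H$ and $0\le h<H$,
$$2<b_i<\alpha_i\le\min\{2b_i,\beta_i/2\},\qquad \beta_h=b_{h+1}-1,\qquad \frac{\alpha_h}{\beta_h}=1-\frac{b_{h+1}}{\alpha_{h+1}}.\tag{4}$$
It adds a further restriction when $p>2$, which we do not need. We write $\eta_i=\alpha_i/\beta_i$.

**Sampling Model.** We draw all randomness in advance, as in the reward-stack model (Lattimore and Szepesvári, 2020, §4.6). Each node and each pair $(s,a)$ has its own i.i.d. stream, and its $k$-th visit uses the $k$-th entry. This does not change the law of the algorithm. A subtree changes only when it is visited. Hence $\widehat V_n(s)$ and $\widehat Q_n(s,a)$ are defined for every $n$ by running that subtree alone.

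## 6. Theoretical Results

We define a notion of error rate, state how each backup transforms it, and induct on depth. The two single-node statements are proved in Appendix B.

### 6.1 Non-Stationary Bandit Perspective

#### 6.1.1 Key Definitions

The first definition is the one used by Dam et al. (2025). The second replaces it in our induction.

**Definition 1 (Concentration).** Estimates $\widehat Y_n$ *concentrate at rate* $(\alpha,\beta)$ toward $Y$ if, for some $c$,
$$\mathbb P(|\widehat Y_n-Y|>\varepsilon)\le c\,n^{-\alpha}\varepsilon^{-\beta}\qquad\text{for all } n\ge1,\ \varepsilon>n^{-\alpha/\beta}.$$

**Definition 2 (Order).** A random sequence $e=(e_n)_{n\ge1}$ has *order* $\theta\in(0,\frac12]$ if, for every $q\in[1,\infty)$, there is a constant $c_q$ such that
$$\|M_n(e)\|_q\le c_q\,n^{1-\theta}\qquad\text{for all }n\ge1.$$

Order $\theta$ implies every smaller order. It is preserved by finite sums, constant multiples and domination in absolute value. We use two more facts.

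**(F1)** *If $\widehat Y_n-Y$ has order $\theta$, then $\|\widehat Y_n-Y\|_q\le c_qn^{-\theta}$, and $\widehat Y_n$ concentrates at every rate $(\alpha,\beta)$ with $\beta\ge1$ and $\alpha/\beta\le\theta$.*

This follows from $n|e_n|\le M_n(e)$ and Markov's inequality with $q=\beta$.

**(F2)** *The error of the sample mean of i.i.d. variables in $[0,A]$ has order $\frac12$, with constants depending only on $A$ and $q$.*

Indeed, let $S_n$ be the centered sum. Integrating Hoeffding's bound $\mathbb P(|S_n|\ge x)\le2e^{-2x^2/(nA^2)}$ gives $\|S_n\|_q\le c_q\sqrt n$. Doob's inequality gives $\|\max_{m\le n}|S_m|\|_q\le2\|S_n\|_q$ for $q\ge2$. Smaller $q$ follow by monotonicity of the norms.

#### 6.1.2 Single-Node Convergence Results

**Theorem 1 (Power-mean backup).** *Consider $K$ arms with values $\mu_a\in[0,L]$ and estimates $\widehat\mu_{a,m}\in[0,L]$ after $m$ pulls. Suppose that each error sequence $e_{a,m}=\widehat\mu_{a,m}-\mu_a$ has order $\theta$. Pull each arm once and then follow rule (3) with these estimates, where $C>0$ and $0<u<v\le\theta$. Let $\widehat\mu_n$ be their power mean (2), and let $\mu_\star=\max_a\mu_a$. Then $\widehat\mu_n-\mu_\star$ has order $\min\{\theta,\,1-u/v\}$.*

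**Lemma 1 (Robust backup).** *If $\widehat V_n(j)-\widetilde V(j)$ has order $\theta$ for every child $j$ of $(s,a)$, then $\widehat Q_n(s,a)-\widetilde Q(s,a)$ has order $\theta$.*

### 6.2 Tree-Level Convergence

The next two theorems are numbered as in Dam et al. (2025).

**Theorem 2.** *Let $p\in[1,\infty)$ and $C>0$. Suppose that the parameters satisfy (4) and*
$$\eta_0\le\eta_1\le\dots\le\eta_{H-1}.\tag{5}$$
*Then the following hold at every node $s$ of depth $h$.*

1. *The error $\widehat V_n(s)-\widetilde V(s)$ has order $\eta_h$. In particular, $\widehat V_n(s)$ concentrates at rate $(\alpha_h,\beta_h)$ toward $\widetilde V(s)$.*
2. *If $s$ is internal, each error $\widehat Q_n(s,a)-\widetilde Q(s,a)$ has order $\eta_{h+1}$. In particular, $\widehat Q_n(s,a)$ concentrates at rate $(\alpha_{h+1},\beta_{h+1})$ toward $\widetilde Q(s,a)$.*

*Proof.* Put $\theta_H=\frac12$ and $\theta_h=\eta_h$ for $h<H$. This sequence is nondecreasing, and $\theta_h\ge\eta_h$ for all $h$. We show by backward induction that value errors at depth $h$ have order $\theta_h$.

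Errors at leaves have order $\frac12$ by (F2). At an internal node of depth $h$, the induction hypothesis and Lemma 1 give order $\theta_{h+1}$ for the action-value errors. By (4), the exponents there satisfy $0<u<v=\eta_{h+1}\le\theta_{h+1}$ and $1-u/v=\eta_h$. Theorem 1 gives order $\min\{\theta_{h+1},\eta_h\}=\theta_h$ for the value error. The concentration statements follow from (F1). ∎

**Theorem 3 (Convergence of Expected Payoff).** *There are parameters satisfying (4) for which the bonus is $C\,t^{1/4}/T_a(t)^{1/2}$ at every depth. With this bonus, for all $p,q\in[1,\infty)$, $C>0$ and $n\ge1$,*
$$\big|\mathbb E[\widehat V_n(s_0)]-\widetilde V(s_0)\big|\le\big\|\widehat V_n(s_0)-\widetilde V(s_0)\big\|_q\le c_q\,n^{-1/2}.$$

*Proof.* Take $b_0=3$, $b_{i+1}=4b_i+1$, $\alpha_i=2b_i$ and $\beta_i=4b_i$. Then (4) holds, $u=\frac14$, $v=\frac12$, and every $\eta_i$ equals $\frac12$. Apply Theorem 2 and (F1). ∎

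Condition (5) is absent from the original statement of Theorem 2. It does not follow from (4). For $H=2$, the triples
$$(b_i,\alpha_i,\beta_i)_{i=0,1,2}=(6,12,24),\ (25,50,200),\ (201,268,536)$$
satisfy (4) and have $\eta_0=\frac12>\eta_1=\frac14$. Appendix C shows that the condition is necessary.

**Proposition 1.** *If the parameters satisfy (4) but not (5), there is a deterministic instance on which the concentration claim in Theorem 2(1) fails, for every $p\ge1$ and $C>0$.*

**Remark 1.** As in Dam et al. (2025), the constants depend on the instance, including its action gaps and its smallest positive transition probability. Ours may also depend on the reward laws and, when $p>1$, on the smallest positive node value. We claim no improvement in the constants.

## 7. Conclusions

The convergence of Robust-Power-UCT follows from the two pathwise inequalities (10) and (11) below, together with moment bounds for i.i.d. sums. For transitions and binned rewards, the proof uses only property (1), so it applies to any ambiguity sets with that property. Sharp dependence of the constants on the depth and the branching of the tree is not addressed here.

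## Appendix A. Useful Technical Results

**Lemma 2 (Moving the center).** *Let $P$ have finite support, let $\widehat P$ be a law on that support, and put $\kappa=\max_{j:P_j>0}|\widehat P_j/P_j-1|$. If $0\le V\le L$, then*
$$|\sigma_{\widehat P}(V)-\sigma_P(V)|\le L\kappa.$$

*Proof.* We may assume $0<\kappa\le1$. For $z\in[-1,1]$, the vector $P^z=P+z(\widehat P-P)/\kappa$ is a probability law. The function $\varphi(z)=\sigma_{P^z}(V)$ takes values in $[0,L]$. It is convex: by (1), a mixture of laws feasible for two centers is feasible for the same mixture of the centers. Comparing slopes gives
$$-L\le\varphi(0)-\varphi(-1)\le\frac{\varphi(\kappa)-\varphi(0)}{\kappa}\le\varphi(1)-\varphi(0)\le L.$$
Since $P^\kappa=\widehat P$, this is the claim. ∎

**Lemma 3 (Robust rewards).** *Let $\widehat\nu_n$ be the empirical law of $n$ i.i.d. rewards with law $\nu$. Then $\mathsf R(\widehat\nu_n)-\mathsf R(\nu)$ has order $\frac12$.*

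*Proof.* For binned rewards, apply Lemma 2 with $V$ the vector of bin values, and then (F2) to the bin frequencies. The rest of the proof is needed only for unbinned rewards.

Write $\rho=\rho_{\rm R}$. The case $\rho=0$ is (F2), so let $\rho>0$. Let $F$ and $\widehat F_n$ be the distribution functions of $\nu$ and $\widehat\nu_n$, and put
$$\omega_n=\int_I|\widehat F_n(x)-F(x)|\,dx.$$
Since $M_n(\omega)\le\int_IM_n\big(\widehat F_\cdot(x)-F(x)\big)\,dx$, Minkowski's inequality and (F2) show that $\omega$ has order $\frac12$. It therefore suffices to prove that, almost surely,
$$|\mathsf R(\widehat\nu_n)-\mathsf R(\nu)|\le c\,\omega_n.$$
Fix the sample. On an auxiliary probability space, take the quantile coupling $X\sim\nu$, $X'\sim\widehat\nu_n$, for which $\mathbb E|X-X'|=\omega_n$. Expectations below refer to this space.

*Total variation and Wasserstein.* A law lies in the ball around $\nu$ exactly when it is the law of some $Y\in I$, coupled with $X$, such that $\mathbb P(Y\ne X)\le\rho$, respectively $\|Y-X\|_r\le\rho$. Realize such a $Y$ jointly with $(X,X')$, and let $Y'$ be the point of $I$ nearest to $Y+X'-X$. Then
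$$|Y'-X'|\le|Y-X|,\qquad |Y'-Y|\le|X'-X|.$$
The first inequality puts the law of $Y'$ in the ball around $\widehat\nu_n$. The second then gives $\mathsf R(\widehat\nu_n)\le\mathsf R(\nu)+\omega_n$. The reverse bound follows by symmetry.

*Chi-squared and KL.* Let $\mathcal W$ be the set of random variables $w\ge0$ with $\mathbb Ew=1$ and $\mathbb Ef(w)\le\rho$. For $Y\in\{X,X'\}$, the robust mean of the law of $Y$ is $\inf_{w\in\mathcal W}\mathbb E[wY]$. Indeed, replacing $w$ by $\mathbb E[w\mid Y]$ preserves $\mathbb E[wY]$ and does not increase $\mathbb Ef(w)$.

Let $x_0=\min\operatorname{supp}\nu$. Almost surely, no sample lies below $x_0$. If $D(\delta_{x_0},\nu)\le\rho$, then $w=\mathbf 1\{X=x_0\}/\nu(\{x_0\})$ belongs to $\mathcal W$, and
$$\mathsf R(\nu)=x_0\le\mathsf R(\widehat\nu_n)\le\mathbb E[wX']\le x_0+\omega_n/\nu(\{x_0\}).$$

Suppose instead that $D(\delta_{x_0},\nu)>\rho$. For $\lambda>0$, define
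$$
\begin{array}{lll}
\text{chi-squared:}& g(x)=(x_0+\lambda-x)_+,& \Phi(Y)=x_0+\lambda-\sqrt{(1+\rho)\,\mathbb E[g(Y)^2]},\\[4pt]
\text{KL:}& g(x)=e^{-x/\lambda},& \Phi(Y)=-\lambda\rho-\lambda\log\mathbb E[g(Y)],
\end{array}
$$
and put $w_\lambda=g(X)/\mathbb E[g(X)]$. The divergence $\mathbb Ef(w_\lambda)$ is continuous in $\lambda$ and tends to $0$ as $\lambda\to\infty$. As $\lambda\to0$, the law with density $w_\lambda$ tends weakly to $\delta_{x_0}$. Both divergences are weakly lower semicontinuous, so $\mathbb Ef(w_\lambda)>\rho$ for small $\lambda$. We can therefore fix $\lambda$, independently of the sample, with $\mathbb Ef(w_\lambda)=\rho$.

Every $w\in\mathcal W$ satisfies $\mathbb E[wY]\ge\Phi(Y)$. For chi-squared, this follows from $Y\ge x_0+\lambda-g(Y)$, Cauchy–Schwarz and $\mathbb Ew^2\le1+\rho$. For KL, it is Jensen's inequality in the form $\mathbb E[w\log(g(Y)/w)]\le\log\mathbb E[g(Y)]$. In both cases equality holds at $(w,Y)=(w_\lambda,X)$. Hence $\mathsf R(\nu)=\Phi(X)=\mathbb E[w_\lambda X]$, and
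$$\Phi(X')-\Phi(X)\le\mathsf R(\widehat\nu_n)-\mathsf R(\nu)\le\mathbb E[w_\lambda(X'-X)].$$
The right side is at most $c\,\omega_n$, because $w_\lambda$ is bounded. For the left side, bound the square root or logarithm by its tangent at the positive number $\mathbb E[g(X)^2]$ or $\mathbb E[g(X)]$. Since $g$ and $g^2$ are Lipschitz on $I$, the left side is at least $-c\,\omega_n$. ∎

**Remark 2 (Other metrics on unbinned rewards).** Lemma 3 also holds for Wasserstein balls built on any bounded lower semicontinuous metric $d$ on $I$. For this extension only, we use transport duality (Blanchet and Murthy, 2019, Theorem 1). For $\rho>0$ and every law $\nu$ on $I$, it states that
$$\mathsf R(\nu)=\sup_{\lambda\ge0}\Big\{\int G_\lambda\,d\nu-\lambda\rho^r\Big\},\qquad G_\lambda(x)=\min_{y\in I}\{y+\lambda\,d(x,y)^r\}.$$
Since $0=G_0\le G_\lambda\le R_{\max}$, only $\lambda\le R_{\max}/\rho^r$ matters. Also, $G_\lambda(x)$ is concave and Lipschitz in $\lambda$, with right derivative $G'_\lambda(x)\in[0,\sup d^r]$. Thus
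$$|\mathsf R(\widehat\nu_n)-\mathsf R(\nu)|\le\int_0^{R_{\max}/\rho^r}\Big|\int G'_\lambda\,d(\widehat\nu_n-\nu)\Big|\,d\lambda.$$
The right side has order $\frac12$ by (F2) and Minkowski's inequality.

## Appendix B. Convergence at a Single Node

### Proof of Theorem 1

*Step 1: the bonus eventually dominates the error.* Let
$$Z=\max_a\sup_{m\ge1}m^{v-u/2}|e_{a,m}|,\qquad \tau=K+(2Z/C)^{2/u}.$$
By (F1) and $v\le\theta$, for every $q>2/u$,
$$\mathbb EZ^q\le\sum_a\sum_{m\ge1}m^{q(v-u/2)}\,\mathbb E|e_{a,m}|^q\le c_q\sum_{m\ge1}m^{-qu/2}<\infty.$$
So all moments of $\tau$ are finite. For $t\ge\tau$ we have $1\le T_a(t)\le t$ and $Z\le\frac C2t^{u/2}$. Therefore
$$|e_{a,T_a(t)}|\le Z\,t^{u/2}\,T_a(t)^{-v}\le\tfrac12B_a(t)\qquad\text{for every arm }a.\tag{6}$$

*Step 2: visit counts.* Put $\Delta_a=\mu_\star-\mu_a$, and let $a^\star$ be any optimal arm. Suppose that $a$ is pulled in round $t+1$, where $t\ge\tau$. Its index is at least that of $a^\star$, so (6) gives $\mu_a+\frac32B_a(t)\ge\mu_\star+\frac12B_{a^\star}(t)$. Equivalently,
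$$2\Delta_a+B_{a^\star}(t)\le3B_a(t).\tag{7}$$

Fix $n$, and let $t+1\le n$ be the last round in which $a$ is pulled, so that $T_a(n)=T_a(t)+1$. If $t<\tau$, or if there is no such round, then $T_a(n)\le\tau+1$. Otherwise (7) applies. Keeping each term on its left side in turn, we obtain in all cases
$$T_a(n)\le\tau+1+\Big(\frac{3C}{2\Delta_a}\Big)^{1/v}n^{u/v}\qquad\text{if }\Delta_a>0,\tag{8}$$
$$T_a(n)\le\tau+1+3^{1/v}\,T_{a^\star}(n).\tag{9}$$

*Step 3: the power mean.* We claim that
$$n\,|\widehat\mu_n-\mu_\star|\le c\Big(\tau+n^{u/v}+\sum_aM_n(e_a)\Big).\tag{10}$$

Suppose first that $\mu_\star>0$. For $x\in[0,L]$,
$$\mu_\star^{p-1}|x-\mu_\star|\le|x^p-\mu_\star^p|\le pL^{p-1}|x-\mu_\star|.$$
Apply the left inequality to $\widehat\mu_n$ and the right one to each arm's estimate. This gives
$$n|\widehat\mu_n-\mu_\star|\le p\Big(\frac L{\mu_\star}\Big)^{p-1}\sum_aT_a(n)\,|\widehat\mu_{a,T_a(n)}-\mu_\star|\le c\sum_a\big(M_n(e_a)+\Delta_aT_a(n)\big).$$
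Now (8) yields (10).

If $\mu_\star=0$, every arm is optimal. Choose $a^\star$ to be a pulled arm with the largest current estimate. Summing (9) over $a$ gives $n\le K(\tau+1)+K3^{1/v}T_{a^\star}(n)$. Hence
$$n\,\widehat\mu_n\le n\,\widehat\mu_{a^\star,T_{a^\star}(n)}\le KL(\tau+1)+K3^{1/v}M_n(e_{a^\star}),$$
which again yields (10).

The right side of (10) is nondecreasing in $n$, so it also bounds $\max_{m\le n}m|\widehat\mu_m-\mu_\star|$. Its $L^q$ norm is at most $c_q(n^{u/v}+n^{1-\theta})$. ∎

### Proof of Lemma 1

Write $P=P^o_{s,a}$, and let $j$ range over the children of $(s,a)$. Put
$$e_{j,n}=\widehat V_n(j)-\widetilde V(j),\qquad \kappa_n=\max_j\Big|\frac{\widehat P_{n,j}}{P_j}-1\Big|,\qquad \xi_n=\mathsf R(\widehat\nu_n)-\mathsf R(\nu^o_{s,a}).$$
The sequences $\kappa$ and $\xi$ have order $\frac12$, by (F2) and Lemma 3.

After $n$ visits to $(s,a)$, child $j$ has been reached $N_j=n\widehat P_{n,j}$ times and updated $N_j$ or $N_j-1$ times. Its current estimate $U_j$ therefore satisfies
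$$N_j\,|U_j-\widetilde V(j)|\le M_n(e_j)+L.$$
This also holds before its first update, when $N_j\le1$. The definition of $\kappa_n$ gives $n\le N_j/P_j+n\kappa_n$, so
$$n\,|U_j-\widetilde V(j)|\le\frac{M_n(e_j)+L}{P_j}+L\,n\kappa_n.$$

An infimum of expectations is 1-Lipschitz in the supremum norm, and $U$ agrees with $\widetilde V$ outside the children. Together with Lemma 2, this gives
$$|\sigma_{\widehat P_n}(U)-\sigma_P(\widetilde V)|\le\max_j|U_j-\widetilde V(j)|+L\kappa_n.$$
Combining the last two displays and using $\gamma\le1$,
$$n\,|\widehat Q_n(s,a)-\widetilde Q(s,a)|\le M_n(\xi)+2L\,M_n(\kappa)+\sum_j\frac{M_n(e_j)+L}{P_j}.\tag{11}$$
The right side is nondecreasing in $n$, so it bounds the running maximum of the left side. Its $L^q$ norm is at most $c_qn^{1-\theta}$. ∎

## Appendix C. Necessity of the Monotonicity Condition

### Proof of Proposition 1

Choose $h\le H-2$ with $\eta_h>\eta_{h+1}$. Let all rewards in the tree be zero. Give each state–action pair a single successor, on which its transition ball is supported. Every internal node has one action, except the node $s'$ of depth $h+1$, which has two. These lead along chains to leaves of depth $H$ with constant values $L$ and $0$.

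Rollouts below $s'$ are exact. The two action-value estimates at $s'$ are therefore always $\mu=\gamma^{H-h-1}L$ and $0$. The exponents at $s'$ satisfy $1-u/v=\eta_{h+1}$.

We first show that $T_2(n)\ge c\,n^{u/v}$ for $n\ge6$. This is clear if $T_2(n)\ge n/2$. Otherwise, let $t+1\le n$ be the last round in which action 1 is chosen. Then $t\ge T_1(t)\ge n/3$, and rule (3) gives
$$\frac{C(n/3)^u}{T_2(n)^v}\le B_2(t)\le\mu+B_1(t)\le\mu+3^vC.$$
This proves the bound.

Since $(1-x)^{1/p}\le1-x/p$ on $[0,1]$,
$$\widetilde V(s')-\widehat V_n(s')=\mu\Big(1-\big(1-T_2(n)/n\big)^{1/p}\Big)\ge\frac{\mu\,T_2(n)}{pn}\ge c\,n^{-\eta_{h+1}}.$$
The parent $s$ of $s'$ has $\widetilde V(s)=\gamma\widetilde V(s')$ and $\widehat V_n(s)=\gamma\widehat V_k(s')$ with $k\in\{n-1,n\}$. So for some $c'>0$ and all large $n$, its error exceeds $\varepsilon_n=c'n^{-\eta_{h+1}}$ with probability one.

For large $n$ we also have $\varepsilon_n>n^{-\eta_h}$. Concentration at rate $(\alpha_h,\beta_h)$ would then give
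$$1\le c\,n^{-\alpha_h}\varepsilon_n^{-\beta_h}=\mathcal O\big(n^{-\beta_h(\eta_h-\eta_{h+1})}\big).$$
The right side tends to zero, a contradiction. ∎
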